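\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\id}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\derv}{\mathsf{derv}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Recovering a generic Lindblad generator]{Recovering a Generic Lindblad Generator from its Optimal Cooling Rates}
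\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast unitary control reduces a Markovian $n$-level system to a control system for the eigenvalues of its state. We ask whether this reduction can be undone. For every $n\ge2$ and every Lindblad generator outside a proper algebraic subset, we prove that the reduced system on any non-empty open set of spectra determines the generator, up to its Hamiltonian part and a unitary or antiunitary change of basis. For such a generator it is enough to know the optimal rate of entropy decrease at almost any $d+1$ spectra, where $d=(n^2-1)(n^2-2)$. Fewer than $d$ values almost never suffice. For a qubit the exceptions are exactly the unital, degenerate and integral systems of Malvetti, and every other system is determined by its optimal cooling speed at any six distinct non-zero Bloch radii. Exceptions exist in every dimension.
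\end{abstract}

\maketitle

\section{Introduction}

The speed at which an open quantum system can be cooled is limited by its noise, even when arbitrary unitaries can be applied instantly. For Markovian noise~\cite{GKS,Lin} this limit is described by a reduced control system on the eigenvalues of the state. In this paper we study the inverse problem: \emph{does the best achievable performance determine the noise?} The data are optimal values only. We are not told which states or controls attain them.

The reduced control system goes back to~\cite{STK} and was developed in general in~\cite{MEDS}. It has been applied to cooling in~\cite{RBR,MalCool}. For a qubit, Malvetti~\cite{Mal} computed the space of generators $\mf Q$ and the optimal derivative function $\mu$ from six characteristic values of the Lindblad generator. His formulas for unital systems and for the Bloch equations show that different dissipators can have the same $\mu$, see~\cite[Prop.~A.5, Lem.~A.8]{Mal}. Our question is whether this is the rule or the exception. Related work gives necessary conditions for one controlled generator to simulate another~\cite{DBM} and characterizes the unital generators with the largest possible reachable sets~\cite{SAZ}. We know of no earlier uniqueness result for the inverse problem, even for a qubit.

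The reduced system cannot see the Hamiltonian part of the generator, nor a unitary or antiunitary change of basis. We show that for a generic generator, in any finite dimension, it sees everything else (Theorem~\ref{thm:main}). Such a generator has $d=(n^2-1)(n^2-2)$ essential parameters, and it is already determined by $d+1$ optimal cooling rates taken at almost any spectra (Theorem~\ref{thm:data}). For a qubit we obtain a complete classification (Theorem~\ref{thm:qubit}). Recovery from an arbitrary arc of $\mu$ fails precisely for the three classes which~\cite{Mal} sets apart from the general case, namely the unital, degenerate and integral systems.

Our method is to continue the optimal states algebraically to complex matrices of trace zero, where the non-unital part of the generator drops out. Varying that part then forces the optimal bases of two generators with the same data to be related by one fixed symmetry. Several ingredients have precedents. Differentiating a hypothetical second solution is the idea behind Connelly's theorem on generic global rigidity of frameworks~\cite{Con}. Proposition~\ref{prop:span} is an analogue of the theorem that, for suitable formats, the critical rank-one tensors of a generic tensor span its critical space~\cite{DOT}, see also~\cite{Ott}. We prove it by a bifurcation argument. In~\cite{Tur} tensors are recovered from their critical points, whereas here only values are known. These values are max filters in the sense of~\cite{CIMP}, but the separation results of that paper use templates from the whole representation space, and control theory supplies only a thin family of them. The last step, from a continuum of data to $d+1$ numbers, is the dimension count of~\cite{DG}.

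For $n\ge3$ the method does not identify the exceptional set. In particular it does not decide uniqueness within thin families, such as unital generators or those with few Lindblad terms. All results concern exact data.

\subsection*{Outline}
Section~\ref{sec:systems} defines the reduced control system and the notion of rigidity. Section~\ref{sec:critical} studies the complex critical points of the underlying optimization problem. Section~\ref{sec:general} proves generic rigidity and applies it to cooling rates, and Section~\ref{sec:qubit} classifies qubit systems. Appendix~\ref{app:special} exhibits non-rigid systems in every dimension. Appendix~\ref{app:calc} contains the proof of Proposition~\ref{prop:span}.

\section{Control systems}\label{sec:systems}

\subsection{Optimal derivatives}
Let $\mf h$ be the space of traceless Hermitian $n\times n$ matrices, let $\mf g=\mf{sl}(n,\CC)$ be its complexification, and put $N=n^2-1$. We use the bilinear form $\ip{P,X}=\tr(PX)$, and $A^\top$ denotes the adjoint of an operator $A$ with respect to it. Vectors are identified with diagonal matrices.

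By a \emph{generator} we mean any real-linear map $-L$ from the Hermitian matrices to $\mf h$. We write
\[
-L(X+s\id/n)=AX+sK,\qquad X\in\mf h,\ s\in\R,
\]
and identify $L$ with the pair $(A,K)\in\mc S:=\operatorname{End}(\mf h)\times\mf h$. The generator is unital if $K=0$. The Lindblad generators form a convex cone in $\mc S$ whose interior is non-empty and consists of those with positive definite Kossakowski matrix~\cite{GKS}. A property holds \emph{generically} if it holds outside the zero set of a non-zero polynomial. It then holds for an open, dense set of Lindblad generators of full measure.

For $U\in\SU(n)$ and $\lambda$ in the probability simplex $\Delta^{n-1}$, let $L_U\lambda$ be the diagonal of $U^*L(U\lambda U^*)U$. The \emph{space of generators} is $\mf Q=\{-L_U:U\in\SU(n)\}$, and the \emph{reduced control system} is
\begin{equation}\label{eq:R}\tag{$\mathsf R$}
\dot\lambda\in\derv(\lambda):=\mf Q\lambda .
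\end{equation}
Its reachable set from $\lambda$ at time $T$ is denoted $\reach(\lambda,T)$. For a Lindblad generator with fast unitary control, the spectrum of every controlled trajectory solves~\eqref{eq:R}, and every solution of~\eqref{eq:R} can be approximated in this way~\cite[Sec.~2.2]{MEDS}.

The \emph{optimal derivative} in the direction $p\in\R^n$ is
\[
\mu_L(\lambda,p)=\max_{v\in\derv(\lambda)}p\cdot v=\max_{U\in\SU(n)}\ip{UpU^*,-L(U\lambda U^*)}.
\]
Adding a constant to $p$ does not change it, so we usually take $p$ traceless. For $\lambda$ with positive entries, the \emph{optimal cooling rate}
\[
\kappa_L(\lambda)=\mu_L(\lambda,\log\lambda)
\]
is the largest rate of decrease of the von Neumann entropy among states with spectrum $\lambda$. It may be negative.

\subsection{Equivalence and rigidity}
A \emph{symmetry} is a map $\Theta(\rho)=U\rho U^*$ or $\Theta(\rho)=U\bar\rho U^*$ on Hermitian matrices, with $U$ unitary.

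\begin{definition}
Two generators are \emph{equivalent} if $L'=\Theta L\Theta^{-1}+\mathrm i\ad_H$ for a symmetry $\Theta$ and some $H\in\mf h$. A generator $L$ is \emph{rigid} if every $L'\in\mc S$ with $\mu_{L'}=\mu_L$ on some non-empty open subset of $\Delta^{n-1}\times\R^n$ is equivalent to $L$.
\end{definition}

Equivalent generators have the same $\mf Q$. Note that the competitor $L'$ is not required to be generic or of Lindblad form.

Let $\mc G$ be the connected group of equivalences for which $\Theta$ is a unitary conjugation. The tangent space to the orbit of $L=(A,K)$ is
\[
T_L=\{([\ad_\xi,A]+\ad_\eta,\ [\xi,K]):\xi,\eta\in\mf{su}(n)\}.
\]
We write $T_A$ for its projection to $\operatorname{End}(\mf h)$. Below we use the standard facts on dimension, choice functions and generic analyticity for semialgebraic sets and maps~\cite{BCR,vdD}.

\begin{lemma}\label{lem:orbits}
Generically $\dim T_A=2N$. There is a polynomial map $\mc I$ on $\mc S$ whose fibres are the $\mc G$-orbits and whose image has dimension $d=N(N-1)$. If $\mc N\subset\mc S$ is a proper $\mc G$-invariant algebraic subset, then $\dim\mc I(\mc N)<d$.
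\end{lemma}

\begin{proof}
For the first claim one example suffices. Let $A$ be symmetric with simple spectrum, and suppose that $[\ad_\xi,A]+\ad_\eta=0$. The first term is symmetric and the second antisymmetric, so both vanish. Then $\ad_\xi$ is a polynomial in $A$, hence symmetric, hence zero.

The $\mc G$-orbits correspond to the orbits of the compact group $\SU(n)$ on the vector space $\mc S/\ad\mf{su}(n)$. Let $\mc I$ consist of generators of the ring of invariant polynomials. These separate orbits~\cite{PS}. The Zariski closure of $\mc I(\mc S)$ is irreducible of dimension $N^2+N-2N=d$. Averaging the square of an equation of $\mc N$ gives a non-zero invariant vanishing on $\mc N$. So $\mc I(\mc N)$ lies in a proper subvariety.
\end{proof}

\begin{lemma}\label{lem:wigner}
A linear map of $\mf h$ which preserves characteristic polynomials is the restriction of a symmetry. If $D\in\operatorname{End}(\mf h)$ satisfies $\ip{P,DX}=0$ for all commuting $P,X\in\mf h$, then $D\in\ad\mf{su}(n)$.
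\end{lemma}

\begin{proof}
Extend the map by $\id\mapsto\id$. It is an isometry which permutes the rank-one projections, so Wigner's theorem~\cite{Bar} applies. For the second claim, let $P$ be the traceless part of a power of $X$. This shows that $e^{tD}$ preserves all $\tr X^k$. It is therefore a one-parameter group of symmetries, and by continuity these are unitary conjugations.
\end{proof}

\section{Critical points}\label{sec:critical}

We now complexify the optimization problem which defines $\mu_L$. Let
\[
\mc Y=\{(P,X,s)\in\mf g\times\mf g\times\CC:\ P\text{ has distinct eigenvalues},\ [P,X]=0,\ (X,s)\neq0\}.
\]
Both $\mc Y$ and $\mc Y^0=\mc Y\cap\{s=0\}$ are open subsets of vector bundles over the set of admissible $P$, so they are smooth and irreducible. The map
\[
\pi:\mc Y\to\CC^{2n-1},\qquad \pi(P,X,s)=\big((\tr P^{k+1})_{k=1}^{n-1},\ (\tr P^kX)_{k=1}^{n-1},\ s\big),
\]
is a submersion whose fibres are the classes under simultaneous conjugation. Put
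\[
f_L(P,X,s)=\ip{P,AX+sK}.
\]
Let $Z_L\subset\mc Y$ be the set of critical points of $f_L$ along the fibres of $\pi$. It is cut out by
\begin{equation}\label{eq:crit}
[P,AX+sK]+[X,A^\top P]=0 .
\end{equation}
The subset $Z^0_A=Z_L\cap\mc Y^0$ does not depend on $K$. A critical point is \emph{non-degenerate} if the Hessian along the fibre is invertible. Near such a point $\pi$ maps $Z_L$ biholomorphically onto an open subset of $\CC^{2n-1}$, and likewise for $Z_A^0$ and $\CC^{2n-2}$.

If $\dot L\in T_L$, then $f_{\dot L}$ vanishes on $Z_L$. Indeed, the $\eta$-term vanishes because $[P,X]=0$, and the $\xi$-term is a derivative of $f_L$ along the fibre. The following converse is the technical core of the paper. Its proof is given in Appendix~\ref{app:calc}.

\begin{proposition}\label{prop:span}
Let $n\ge3$. For generic $A$, every $D\in\operatorname{End}(\mf h)$ with $\ip{P,DX}=0$ on $Z_A^0$ lies in $T_A$, and the matrices $P$ occurring in $Z_A^0$ span $\mf g$.
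\end{proposition}

\begin{definition}
A generator $L=(A,K)$ is \emph{good} if
\begin{enumerate}[(i)]
\item $Z_L$ is irreducible of dimension $2n-1$, and $Z_A^0$ has pure dimension $2n-2$;
\item the non-degenerate points are dense in $Z_L$ and in $Z_A^0$;
\item the conclusions of Proposition~\ref{prop:span} hold for $A$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
For $n\ge3$, being good is a generic and $\mc G$-invariant property.
\end{lemma}

\begin{proof}
Invariance is clear, and (iii) is generic by Proposition~\ref{prop:span}. For (i) and (ii) we allow $L$ to range over the complexification $\mc S_\CC$.

Fix $z_0=(P_0,X_0,s_0)\in\mc Y$ and a linear form $\ell$ with $\ell(X_0,s_0)=1$. For $C\in[\mf g,P_0]$ the function $\ip{P,C}\,\ell(X,s)$ is of the form $f_L$, and its differential at $z_0$ is $\ip{\mathrm dP,C}$. These differentials exhaust the cotangent space of the fibre. Hence $\mc Z=\{(L,z):z\in Z_L\}$ is a vector bundle over $\mc Y$. It is smooth and irreducible of dimension $\dim\mc S+2n-1$. Its restriction $\mc Z^0$ to $\mc Y^0$ is smooth and irreducible of dimension one less.

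Both contain a non-degenerate point: let $A$ be the projection onto the off-diagonal matrices, and take $s=0$ and $P=X$ diagonal. So both dominate $\mc S_\CC$, and their degenerate points form proper subvarieties. By generic smoothness and the theorem on fibre dimensions, $Z_L$ and $Z_A^0$ are generically smooth, have the stated pure dimensions, and satisfy (ii).

It remains to show that $Z_L$ is generically connected. Like every morphism of complex varieties, $\mc Z\to\mc S_\CC$ is a topologically locally trivial fibration over some non-empty Zariski open set~\cite[Cor.~5.1]{Ver}. Shrink this set so that $K$ has distinct eigenvalues. The total space is connected, and by~\eqref{eq:crit} it has the section $L\mapsto(K,0,1)$. The components of the fibres which meet this section form an open and closed set. Hence the fibres are connected.
\end{proof}

\begin{corollary}\label{cor:local}
If $L$ is good and $\dot L\in\mc S$ satisfies $f_{\dot L}=0$ on $Z_L$, then $\dot L\in T_L$.
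\end{corollary}

\begin{proof}
By (iii) we may subtract an element of $T_L$ and assume $\dot L=(0,\dot K)$. Then $s\ip{P,\dot K}=0$ on the irreducible variety $Z_L$. Hence $\ip{P,\dot K}=0$ on $Z_L\supset Z_A^0$, and so $\dot K=0$.
\end{proof}

\section{General systems}\label{sec:general}

\subsection{Rigidity}

\begin{theorem}\label{thm:main}
For every $n\ge2$, a generic generator is rigid.
\end{theorem}

\begin{proof}
The case $n=2$ follows from Lemma~\ref{lem:cyclic} and Theorem~\ref{thm:qubit}, which are proved independently. Let $n\ge3$. For a real diagonal triple $w=(p,x,s)$ put
\[
\mu_L(w)=\max_{U\in\SU(n)}f_L(UpU^*,UxU^*,s).
\]
If $s>0$ and $x=s(\lambda-\id/n)$, this equals $s\mu_L(\lambda,p)$. So a non-rigid $L$ has an inequivalent partner $L'$ with $\mu_{L'}=\mu_L$ on an open ball $\Omega$ of triples in $\mc Y$ with $s>0$. The ball can be taken from a fixed countable family.

The non-rigid generators form a semialgebraic set. Suppose that the theorem fails. Then this set has positive measure, and so one ball $\Omega$ works for all $L$ in a non-empty open set $\mc O\subset\mc S$. Choose semialgebraically a partner $L'=(A',K')$ for each $L\in\mc O$, as well as maximizers
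\[
z(L,w)=(P,X,s)\in Z_L,\qquad z'(L,w)=(P',X',s)\in Z_{L'} .
\]
Both are unitarily conjugate to $w$. After shrinking $\mc O$ and $\Omega$, all these choices are analytic and all $L\in\mc O$ are good. We differentiate $f_L(z)=f_{L'}(z')$ in a direction $\dot L$, and write $\dot L'$ for the corresponding derivative of $L'$. Since $z$ and $z'$ are critical, we obtain
\begin{equation}\label{eq:env}
f_{\dot L}(z(L,w))=f_{\dot L'}(z'(L,w))\qquad\text{for all }w\in\Omega .
\end{equation}
The set $\pi(\Omega)$ is open in $\R^{2n-1}$. Hence $z(L,\Omega)$ is Zariski dense in $Z_L$, and $z'(L,\Omega)$ is Zariski dense in $Z_{L'}$ whenever $L'$ is good.

\smallskip\noindent\emph{Step 1: the partner may be assumed good.}
Fix $L\in\mc O$. The differentials of the functions $L\mapsto\mu_L(w)$, $w\in\Omega$, are given by the left side of~\eqref{eq:env}. By density and Corollary~\ref{cor:local}, their common kernel is $T_L$. So there are $w_1,\dots,w_d\in\Omega$ for which $\Phi(L)=(\mu_L(w_i))_{i=1}^d$ is a submersion at $L$, and $\Phi(\mc O)$ has dimension $d$.

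Let $\mc N$ be the Zariski closure of the set of generators which are not good. The semialgebraic map $\Phi$ factors through $\mc I$, so $\dim\Phi(\mc N)<d$ by Lemmas~\ref{lem:orbits} and~\ref{lem:good}. As $\Phi(L')=\Phi(L)$, some partner lies outside $\mc N$. After shrinking $\mc O$, all of them do.

\smallskip\noindent\emph{Step 2: the operator $A'$ may be assumed independent of $K$.}
Fix $L\in\mc O$ and $\dot K\in\mf h$. For $C\in\mf h$, the direction $(\dot K\ip{C,\cdot},0)$ makes the left side of~\eqref{eq:env} equal to $\ip{P,\dot K}\ip{C,X}$. Letting $C$ run through a basis, we find a polynomial map $V:\mc Y\to\mf g$ such that
\[
V(z'(L,w))=\ip{P,\dot K}X\qquad\text{for all }w\in\Omega.
\]
Now let $\dot L'=(\dot A',\dot K')$ correspond to the direction $(0,\dot K)$. Then~\eqref{eq:env} reads $f_{\dot L'}(z')=s\ip{P,\dot K}$. Since $\ip{X,X}=\ip{X',X'}$, it follows that
\[
f_{\dot L'}(z')^2\,\ip{X',X'}=s^2\,\ip{V(z'),V(z')}.
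\]
This is a polynomial identity in $z'$, so it holds on all of $Z_{L'}$. Put $s=0$. The points with $\ip{X',X'}\ne0$ are dense in $Z^0_{A'}$, because the non-degenerate points are. Therefore $\ip{P',\dot A'X'}=0$ on $Z^0_{A'}$, and so $\dot A'\in T_{A'}$.

From now on we fix $A$ and let $K$ vary in a small ball. We have shown that $K\mapsto\mc I(A',0)$ has zero derivative, so $A'$ stays in one $\mc G$-orbit. The map from $\mc G$ onto this orbit has local analytic sections. After shrinking the ball, we can thus apply a $K$-dependent element of $\mc G$ to $L'$ and $z'$ so that $A'$ becomes constant. Identity~\eqref{eq:env} remains valid for the directions $(0,\dot K)$, and it now says $\ip{P,\dot K}=\ip{P',\dot K'}$. Thus
\begin{equation}\label{eq:M}
P=M_KP',\qquad M_K:=(\partial K'/\partial K)^\top,
\end{equation}
where $M_K\in\operatorname{End}(\mf h)$ does not depend on $w$.

\smallskip\noindent\emph{Step 3: the map $M_K$ is independent of $K$.}
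For $y=(P',X',s)\in\mc Y$ let $q_y$ be the unique polynomial of degree less than $n$ with $X'=q_y(P')$. Its coefficients are regular functions on $\mc Y$ and are invariant under conjugation. Define
\[
\Psi_K(y)=\big(M_KP',\ q_y(M_KP'),\ s\big).
\]
By~\eqref{eq:M} we have $\Psi_K(z')=z$. The conditions $\pi(\Psi_K(y))=\pi(y)$ and $\Psi_K(y)\in Z_L$ together define a Zariski closed subset of $Z_{L'}$. It contains $z'(L,\Omega)$ and is therefore all of $Z_{L'}$. In particular $\Psi_K$ maps $Z^0_{A'}$ into $Z^0_A$ and preserves $\pi$. Neither of these two varieties depends on $K$.

Since $\dim Z_A^0=2n-2$, the fibres of $\pi$ on $Z^0_A$ are finite outside a proper algebraic subset of $\CC^{2n-2}$. So for $y$ in a dense subset of $Z^0_{A'}$, the continuous map $K\mapsto M_KP'$ takes finitely many values and is constant. The corresponding matrices $P'$ span $\mf g$, since $L'$ is good. Hence $M_K=M$ is constant.

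\smallskip\noindent\emph{Step 4: the map $M$ is a symmetry.}
By density, some maximizer $z(L,w)$ is non-degenerate. A variation $\dot K$ changes the differential of $f_L$ along the unitary orbit by $s\ip{\mathrm dP,\dot K}$, which is an arbitrary covector. As the Hessian is invertible, $\partial z/\partial K$ maps onto the tangent space of the orbit. So, as $K$ and $w$ vary, the points $z$ cover a non-empty open set of triples $(UpU^*,UxU^*,s)$.

In particular the matrices $P=MP'$ cover an open subset of $\mf h$. Thus $M$ is invertible, and $M^{-1}$ preserves characteristic polynomials on an open set, hence everywhere. By Lemma~\ref{lem:wigner}, $M$ is a symmetry.

Replace $L'$ by the equivalent generator $ML'M^{-1}$. Then $z'=z$ and $\partial K'/\partial K$ is the identity, so $K_0=K'-K$ is constant. The equality $f_{L'}(z)=f_L(z)$ becomes
\[
\ip{P,(A'-A)X}+s\ip{P,K_0}=0 .
\]
It holds for an open set of $(U,p,x,s)$. By analyticity it holds for all commuting $P,X\in\mf h$ and all $s\in\R$. Hence $K_0=0$, and $A'-A\in\ad\mf{su}(n)$ by Lemma~\ref{lem:wigner}. So $L'$ is equivalent to $L$, a contradiction.
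\end{proof}

\subsection{Cooling rates}
The function $\mu_L$ records optimal derivatives in all directions $p$. Because the logarithm is transcendental, the single direction $p=\log\lambda$ is enough.

\begin{theorem}\label{thm:data}
Let $L$ be rigid, for instance generic, and let $\Lambda$ be a non-empty open subset of the interior of $\Delta^{n-1}$. Each of the following determines $L$ up to equivalence among all generators:
\begin{enumerate}[(i)]
\item the set $\conv\mf Q$, or only the sets $\conv\derv(\lambda)$ for $\lambda\in\Lambda$;
\item the closures of the sets $\reach(\lambda,T)$ for $\lambda\in\Lambda$ and small $T>0$;
\item the restriction of $\kappa_L$ to $\Lambda$;
\item the numbers $\kappa_L(\lambda^{(0)}),\dots,\kappa_L(\lambda^{(d)})$, for every tuple $(\lambda^{(0)},\dots,\lambda^{(d)})\in\Lambda^{d+1}$ outside a null set depending on $L$.
\end{enumerate}
Conversely, for any $k<d$ given spectra with positive entries, almost every Lindblad generator shares its $k$ optimal cooling rates with an inequivalent Lindblad generator.
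\end{theorem}

\begin{proof}
(i) The function $\mu_L(\lambda,\cdot)$ is the support function of $\conv\derv(\lambda)=(\conv\mf Q)\lambda$.

(ii) Solutions of~\eqref{eq:R} starting at $\lambda$ satisfy $\lambda(T)\in\lambda+T\conv\derv(\lambda)+O(T^2)$, and a constant $U$ attains any given element of $\derv(\lambda)$ to first order. Hence
\[
\mu_L(\lambda,p)=\lim_{T\to0}T^{-1}\sup\{p\cdot(\tilde\lambda-\lambda):\tilde\lambda\in\reach(\lambda,T)\}.
\]

(iii) Let $L'$ be inequivalent to $L$. By rigidity the semialgebraic set $\{\mu_L=\mu_{L'}\}$ has empty interior. So it lies in the zero set of a non-zero polynomial $F$ in the coordinates $\lambda_a$ and $t_a=p_a-p_n$, where $a<n$. Suppose that $\kappa_L=\kappa_{L'}$ on $\Lambda$. Then
\[
F(\lambda(t),t)=0,\qquad \lambda_a(t)=\frac{e^{t_a}}{1+\sum_{b<n}e^{t_b}},
\]
for $t$ in an open subset of $\R^{n-1}$, and hence as an identity of meromorphic functions on $\CC^{n-1}$. By periodicity the polynomial $F(\lambda(t),\cdot)$ vanishes on $t+2\pi\mathrm i\,\mathbb Z^{n-1}$, so it is zero for each real $t$. Thus $F=0$, a contradiction.

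(iv) By Lemma~\ref{lem:orbits} there is a semialgebraic set $\mc M$ of dimension at most $d$ which consists of one representative of each $\mc G$-orbit inequivalent to $L$. The set
\[
\big\{(L',\lambda^{(0)},\dots,\lambda^{(d)}):\ L'\in\mc M,\ \kappa_{L'}(\lambda^{(i)})=\kappa_L(\lambda^{(i)})\text{ for all }i\big\}
\]
is definable in the real exponential field. This structure is o-minimal~\cite{Wil}, so the usual dimension theory applies~\cite[Ch.~4]{vdD}. By (iii), for each $L'\in\mc M$ the set $\{\kappa_{L'}=\kappa_L\}$ has empty interior, and hence dimension at most $n-2$. The displayed set therefore has dimension at most $d+(d+1)(n-2)<(d+1)(n-1)$. Its projection to the space of tuples is a null set.

For the converse, the $k$ cooling rates form a semialgebraic map $\mc S\to\R^k$. Near almost every Lindblad generator it is analytic of constant rank, and we may take the neighbourhood inside the Lindblad cone. Its fibres there have dimension at least $\dim\mc S-k>2N$, whereas an equivalence class has dimension at most $2N$.
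\end{proof}

For example, a generic qutrit dissipator has $56$ essential parameters and is determined by almost any $57$ of its optimal cooling rates.

\section{Qubit systems}\label{sec:qubit}

Let $n=2$ and write $\rho=\id/2+y\cdot\sigma$ with $y\in\R^3$. The equation $\dot\rho=-L(\rho)$ takes the form
\[
\dot y=2b-By+\omega\times y
\]
with $B$ real symmetric. Two generators are equivalent if and only if their pairs $(B,b)$ are related by an element of $\mathrm O(3)$. In the coordinates of~\cite[Sec.~3]{Mal},
\[
\mf Q=\{(4b\cdot v,\ v^\top Bv):|v|=1\},\qquad
\mu(\tfrac12+r)=\max_{|v|=1}\big(2b\cdot v-r\,v^\top Bv\big).
\]
For $r>0$ this is the optimal cooling speed at Bloch radius $r$. Rigidity means that $L$ is determined by $\mu$ on any non-empty open subinterval of $[0,1]$.

A non-unital system has characteristic values $\Delta,\Sigma,\delta,r_1,r_2,\phi$. By~\cite[Prop.~5.2]{Mal} they satisfy $\Delta=4|b|$ and
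\begin{equation}\label{eq:char}
v^\top Bv=\Sigma+\big(\delta+r_1\cos(2\chi+\phi)\big)\sin^2\theta+r_2\cos\theta\sin\theta\cos\chi ,
\end{equation}
where $\theta$ is the angle between $v$ and $b$, and $\chi$ is a suitably chosen azimuth. The system is \emph{degenerate} if $r_1r_2=0$. It is \emph{integral} if it is non-degenerate and $\phi\in\pi\mathbb Z$.

\begin{lemma}\label{lem:cyclic}
A qubit system is unital, degenerate or integral if and only if $\det(b,Bb,B^2b)=0$.
\end{lemma}

\begin{proof}
The system is unital if and only if $b=0$. Otherwise take $b$ along the $z$-axis and measure $\chi$ from the $x$-axis. Then~\eqref{eq:char} gives $B_{zx}=r_2/2$, $B_{zy}=0$ and $B_{xy}=-r_1\sin\phi$. So the determinant equals $\pm|b|^3r_1r_2^2\sin(\phi)/4$.
\end{proof}

Let $a_1\le a_2\le a_3$ be the eigenvalues of $B$, and let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis. Put
\[
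g(q)=\max_{|y|^2=q}\big(2b\cdot y-y^\top By\big),\qquad \psi(\nu)=\sum_{i=1}^3\frac{b_i^2}{(a_i-\nu)^2},
\]
so that $g(r^2)=r\mu(\frac12+r)$ for $r\ge0$. For $q>0$ let $\nu(q)$ be the unique solution $\nu<a_1$ of $\psi(\nu)=q$ if there is one, and put $\nu(q)=a_1$ otherwise. The second case can only occur if $\psi$ has no pole at $a_1$. The next lemma is the classical solution of the trust region problem~\cite{MS}.

\begin{lemma}\label{lem:trust}
The function $g$ is continuous on $[0,\infty)$, with $g(0)=0$ and $\mathrm dg/\mathrm dq=-\nu(q)$ for $q>0$.
\end{lemma}

\begin{proof}
In both cases there is a vector $y_0$ with $|y_0|^2=q$ and $(B-\nu(q))y_0=b$. It maximizes the concave function $2b\cdot y-y^\top(B-\nu(q))y$ on $\R^3$. Hence $g(\tilde q)-g(q)\le-\nu(q)(\tilde q-q)$ for all $\tilde q$. Now exchange $q$ and $\tilde q$, and use the continuity of $\nu$.
\end{proof}

\begin{theorem}\label{thm:qubit}
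For a qubit generator $L$ the following are equivalent:
\begin{enumerate}[(i)]
\item $L$ is neither unital, nor degenerate, nor integral;
\item the values of $\mu$ at any six distinct points of $(\frac12,1]$ determine $L$ up to equivalence;
\item $L$ is rigid.
\end{enumerate}
If these fail and $L$ has positive definite Kossakowski matrix, then the competitor can be chosen of Lindblad form.
\end{theorem}

\begin{proof}
Assume (i). By Lemma~\ref{lem:cyclic} the $a_i$ are distinct and all $b_i$ are non-zero. So $\psi$ has three poles, and $\nu(q)<a_1$ is strictly increasing. Let primes refer to a second generator with the same six values. Then $g$ and $g'$ agree at $0$ and at six positive points. By Rolle's theorem and Lemma~\ref{lem:trust} there are six distinct $q_j>0$ with $\nu(q_j)=\nu'(q_j)$. The six numbers $\nu_j=\nu(q_j)$ are distinct.

If all $\nu_j<a_1'$, then all of them are zeros of $\psi-\psi'$, and the two functions together have at most six poles. Otherwise exactly one $\nu_j$ equals $a_1'$. Then the other five are zeros, and there are at most five poles. In either case $\psi-\psi'=\sum_{i=1}^kc_i(t_i-\nu)^{-2}$ with distinct $t_i$, and it has $k$ distinct zeros $\nu_j$ to the left of all $t_i$. Borchardt's identity~\cite{Bor} states that
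\[
\det\big[(t_i-\nu_j)^{-2}\big]=\det\big[(t_i-\nu_j)^{-1}\big]\,\operatorname{per}\big[(t_i-\nu_j)^{-1}\big].
\]
The Cauchy determinant is non-zero and the permanent is positive. So all $c_i$ vanish and $\psi=\psi'$. Thus $a_i'=a_i$ and $b_i'=\pm b_i$, which proves (ii). Replacing $B$ by $-B$ gives the same statement for six points of $[0,\frac12)$, and (iii) follows.

Now assume that (i) fails. By Lemma~\ref{lem:cyclic}, $B$ has a unit eigenvector $e\perp b$. If $b=0$, choose it with eigenvalue $a_3$. Replacing $B$ by $B+\varepsilon ee^\top$ with $\varepsilon>0$ changes the trace, and so gives an inequivalent generator. It leaves $\psi$ unchanged, and if $b=0$ it also leaves $a_1$ unchanged. In both cases $\nu(q)$, and hence $g(q)$, is unchanged for small $q$. So (ii) and (iii) fail. The last claim follows by taking $\varepsilon$ small.
\end{proof}

The full set $\mf Q$ contains more information than a short arc of $\mu$.

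\begin{proposition}
Every non-unital qubit generator is determined up to equivalence by its space of generators.
\end{proposition}

\begin{proof}
The set $\mf Q$ determines $g$. By Lemma~\ref{lem:trust} it determines $\psi$ near $-\infty$, and hence the spectral measure of $B$ in the vector $b$. The slice of $\mf Q$ on which the first coordinate vanishes is the interval between the two eigenvalues of the compression $B_\perp$ of $B$ to $b^\perp$. By Cramer's rule,
\[
b^\top(B-\nu)^{-1}b=|b|^2\det(B_\perp-\nu)/\det(B-\nu),
\]
so the characteristic polynomial of $B$ is determined as well. These data fix $(B,b)$ up to $\mathrm O(3)$.
\end{proof}

\appendix

\section{Special systems}\label{app:special}

The genericity assumption in Theorem~\ref{thm:main} cannot be dropped in any dimension, even if $\mu_L$ is known everywhere. The following result extends the affine case of~\cite[Lem.~A.8]{Mal} to $n$ levels. It says that weak dephasing on top of a reset process is invisible to optimal control.

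\begin{proposition}
Let $\tau$ be a diagonal density matrix with $\tau_a-\tau_{a+1}\ge\gamma>0$ for all $a<n$. The Lindblad generators
\[
-L_\varepsilon(\rho)=\tr(\rho)\tau-\rho+\varepsilon(\diag(\rho)-\rho),\qquad0\le\varepsilon\le\gamma/4,
\]
are pairwise inequivalent. They all satisfy $\mu_{L_\varepsilon}(\lambda,p)=p^\downarrow\cdot\tau-p\cdot\lambda$ on $\Delta^{n-1}\times\R^n$, where $p^\downarrow$ is the decreasing rearrangement of $p$.
\end{proposition}

\begin{proof}
The trace of $L_\varepsilon$ is an invariant of equivalence and determines $\varepsilon$. The claimed value of $\mu_{L_\varepsilon}$ is attained by a permutation.

For the upper bound, write $p$ as a constant plus a non-negative combination of indicator vectors of nested sets. It then suffices to prove
\[
\varepsilon\tr\big(\rho(\diag(P)-P)\big)\le\tr\big(\tau(\Pi-P)\big),
\]
where $P$ is an orthogonal projection of rank $k$ commuting with the state $\rho$, and $\Pi$ projects onto the first $k$ coordinates. Put
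\[
\eta=\|P-\Pi\|_2^2=2\sum_{a\le k}(1-P_{aa})=2\sum_{a>k}P_{aa}.
\]
The right side is at least $\gamma\eta/2$. On the left, $\diag(P)$ is the average of $P_W=WPW^*$ over diagonal unitaries $W$, and $\|P_W-\Pi\|_2^2=\eta$. Since $\rho$ commutes with $P$ and $PP_WP\le P$, we get
\[
\tr\big(\rho(P_W-P)\big)\le\tr\big((\id-P)P_W\big)=\tfrac12\|P_W-P\|_2^2\le2\eta .
\]
As $2\varepsilon\le\gamma/2$, the inequality follows.
\end{proof}

\section{Technical computations}\label{app:calc}

Here we prove Proposition~\ref{prop:span}. We work over $\CC$ on $\mc Y^0$, with $n\ge3$ and $f(P,X)=\ip{P,AX}$. Call a critical point \emph{transverse} if the differential of $f$ along the fibres, viewed as a section of a vector bundle over $\mc Y^0$, meets the zero section transversally there. Transverse points persist under small perturbations of $A$. We will construct enough of them for one convenient $A$.

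\subsection{A symmetric model}
Let $\mf t\subset\mf g$ be the diagonal matrices, and let $e_{ab}$ be the matrix units. For a pair $\alpha=(a,b)$ with $a<b$ put $h_\alpha=e_{aa}-e_{bb}$, and for $p\in\mf t$ put $p_\alpha=p_a-p_b$. A \emph{mode} is an index $m=(\alpha,j)$ with $j\in\{1,2\}$. With $\zeta_1=e^{\mathrm i\pi/4}$ and $\zeta_2=e^{-\mathrm i\pi/4}$, define
\[
E_m=\zeta_je_{ab}+\bar\zeta_je_{ba},\qquad \xi_m=\bar\zeta_je_{ba}-\zeta_je_{ab}.
\]
Quantities attached to a pair will also be indexed by its modes, as in $p_m=p_\alpha$. We have
\[
\ip{E_m,E_{m'}}=2\delta_{mm'},\qquad[\xi_m,p]=p_mE_m,\qquad[p,E_m]=-p_m\xi_m .
\]

Fix a symmetric operator $A_0$ on $\mf t$ for which no $h_\alpha$ is an eigenvector. This is possible since $n\ge3$. Extend it to a symmetric operator $A$ on $\mf g$ by $AE_m=c_mE_m$, where $c=(c_m)$ will be chosen generically. Put
\[
\gamma_\alpha(p)=\frac{(A_0p)_\alpha}{p_\alpha},\qquad G_\alpha(p,x)=\frac{\gamma_\alpha(p)+\gamma_\alpha(x)}2 .
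\]
By the choice of $A_0$, the function $\gamma_\alpha$ has a pole along $p_\alpha=0$.

The function $f$ is invariant under conjugation by diagonal sign matrices and under exchange of $P$ and $X$. Let $\mc R$ be the set of transverse critical points at which both $P$ and $X$ have distinct eigenvalues. It is invariant under the exchange.

Near a diagonal point we use the coordinates $(u,p,x)\mapsto(e^\xi pe^{-\xi},e^\xi xe^{-\xi})$, where $\xi=\sum_mu_m\xi_m$. In these coordinates $f$ has no term linear in $u$, and its quadratic term is
\[
\ip{[\xi,p],A[\xi,x]}-\tfrac12\ip{[\xi,p],[\xi,A_0x]}-\tfrac12\ip{[\xi,A_0p],[\xi,x]}.
\]
Thus
\begin{equation}\label{eq:hess}
f=\ip{p,A_0x}+\sum_mH_m(p,x)u_m^2+O(|u|^3),\qquad H_m=2p_mx_m(c_m-G_m).
\end{equation}
In particular, generic diagonal pairs lie in $\mc R$.

\subsection{Bifurcating critical points}
Let $I$ consist of one mode, or of two modes belonging to different pairs. Call $(p,x)\in\mf t^2$ an \emph{$I$-point} if $p$ and $x$ each have distinct entries, $G_m(p,x)=c_m$ holds exactly for $m\in I$, and the differentials $\mathrm dG_m$, $m\in I$, are independent there. The next lemma is a Lyapunov--Schmidt reduction with symmetry, cf.~\cite{GS}.

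\begin{lemma}\label{lem:bif}
For every $I$-point $(p,x)$ there is an analytic curve
\[
P=p+t\sum_{m\in I}p_mE_m+O(t^2),\qquad X=x+t\sum_{m\in I}x_mE_m+O(t^2),
\]
which lies in $\mc R$ for small $t\neq0$. Its points are fixed by every sign matrix which commutes with the $E_m$, $m\in I$.
\end{lemma}

\begin{proof}
By~\eqref{eq:hess} and the implicit function theorem, the equations $\partial f/\partial u_m=0$ for $m\notin I$ determine these $u_m$ locally as functions of $u_I=(u_m)_{m\in I}$ and of the diagonal pair. The solutions are $O(|u_I|^2)$, and by uniqueness they are equivariant under sign matrices.

The sign matrices flip the coordinates of $u_I$ independently. After substitution, $f$ is therefore an analytic function $F$ of the squares $u_m^2$, $m\in I$, and of the diagonal pair. Its derivative $\partial_mF$ with respect to $u_m^2$ equals $H_m$ at $u_I=0$.

Put $u_m=t$ for $m\in I$. The remaining critical equations are $2t\,\partial_mF=0$. Since the $\mathrm dH_m$, $m\in I$, are independent, they are solved by a diagonal pair which depends analytically on $t^2$ and starts at $(p,x)$. For small $t\ne0$ their derivative with respect to the diagonal pair is surjective, which gives transversality.
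\end{proof}

\begin{lemma}\label{lem:choice}
Regard $p$, $x$ and the $c_m$ with $m\notin I$ as free variables, and let finitely many non-zero rational functions of them be given. For generic $c$ there is an $I$-point at which all these functions are finite and non-zero.
\end{lemma}

\begin{proof}
We first show that $(G_m)_{m\in I}$ is generically a submersion. For one mode this is clear. For two pairs $\alpha\ne\beta$, the image of the differential is the sum of the images of $\mathrm d(\gamma_\alpha,\gamma_\beta)$ at $p$ and at $x$. If this sum were never $\CC^2$, all these images would lie in one line. Then a non-trivial linear combination of $\gamma_\alpha$ and $\gamma_\beta$ would be constant, which is impossible because their poles differ.

So setting $c_m=G_m(p,x)$ for $m\in I$ defines a dominant map from the space of free variables to the space of $c$. The required conditions define a non-empty Zariski open subset of the source, and its image contains a non-empty Zariski open set.
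\end{proof}

\subsection{Linear relations}

\begin{lemma}\label{lem:rel}
For generic $c$, the matrices $P$ occurring in $\mc R$ span $\mf g$, and the bilinear forms on $\mf g$ which vanish on $\mc R$ form a space of dimension at most $2N$.
\end{lemma}

\begin{proof}
We will use Lemma~\ref{lem:choice} finitely many times, for functions which do not depend on the bilinear form. The first claim follows from the diagonal points and Lemma~\ref{lem:bif} with $|I|=1$.

For the second claim, let $D$ vanish on $\mc R$ and impose the linear conditions
\begin{equation}\label{eq:norm}
\begin{aligned}
D(E_m,h_m)=D(h_m,E_m)&=0&&\text{for all modes }m,\\
D(E_{\alpha,1},E_{\alpha,2})=D(E_{\alpha,2},E_{\alpha,1})&=0&&\text{for }\alpha=(a,n),\ a<n .
\end{aligned}
\end{equation}
There are $2n(n-1)+2(n-1)=2N$ of them, so it suffices to show that $D=0$. Both $\mc R$ and~\eqref{eq:norm} are invariant under exchange of the arguments. We may therefore assume $D(P,X)=\pm D(X,P)$. The diagonal points show that $D$ vanishes on $\mf t\times\mf t$.

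\smallskip\noindent\emph{One mode.}
Along the curve of Lemma~\ref{lem:bif} for $I=\{m\}$, the coefficient of $t$ in $D(P,X)$ is
\[
J(p,x)=p_mD(E_m,x)+x_mD(p,E_m).
\]
So $J$ vanishes at all $I$-points, and these form a non-empty open subset of $\{H_m=0\}$. We have $H_m=p_m\ell(x)+\ell(p)x_m$ with $\ell(x)=c_mx_m-(A_0x)_m$, and $\ell(x)$ is not proportional to $x_m$. Hence $H_m$ is a bilinear form of rank two, and so an irreducible polynomial. It follows that $J$ is a constant multiple of $H_m$.

Now $J(h_m,h_m)=0$ by~\eqref{eq:norm}, whereas $H_m(h_m,h_m)\ne0$ for generic $c_m$. Thus $J=0$. Taking $p=h_m$ or $x=h_m$ gives $D(E_m,\mf t)=D(\mf t,E_m)=0$. This holds for all $m$, so $D$ depends only on the off-diagonal parts of its arguments. The coefficient of $t^2$ along the curve then gives $D(E_m,E_m)=0$.

\smallskip\noindent\emph{Modes of different pairs.}
Let $m$ and $m'$ belong to pairs $\alpha\ne\beta$, and put
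\[
W_\pm=p_\alpha x_\beta\pm p_\beta x_\alpha .
\]
Along the curve for $I=\{m,m'\}$ we have $D(P,X)=t^2W_\pm D(E_m,E_{m'})+O(t^3)$. By Lemma~\ref{lem:choice} we can arrange $W_\pm\neq0$, so $D(E_m,E_{m'})=0$.

\smallskip\noindent\emph{The two modes of one pair.}
Only the entries $D(E_{\tau,1},E_{\tau,2})$ with $\tau=(a,b)$ and $a<b<n$ remain. Fix such a pair. Put $\alpha=(a,n)$ and $\beta=(b,n)$, and take the curve for $I=\{(\alpha,1),(\beta,1)\}$. By the last statement of Lemma~\ref{lem:bif}, the off-diagonal parts of $P$ and $X$ involve only the pairs $\alpha$, $\beta$ and $\tau$. Write the coefficients of $E_{\tau,j}$ in $P$ and in $X$ as
\[
\frac{t^2v_j}{\sqrt2\,x_\tau}+O(t^3)\qquad\text{and}\qquad\frac{t^2w_j}{\sqrt2\,p_\tau}+O(t^3).
\]
By~\eqref{eq:norm} and the previous steps,
\begin{equation}\label{eq:t4}
D(P,X)=\frac{t^4}{2p_\tau x_\tau}\,(v_1w_2\pm v_2w_1)\,D(E_{\tau,1},E_{\tau,2})+O(t^5).
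\end{equation}
To compute $v_j$ and $w_j$, note that
\[
[E_{\alpha,1},E_{\beta,1}]=e_{ab}-e_{ba}=-(\xi_{\tau,1}+\xi_{\tau,2})/\sqrt2 ,
\]
and recall that $c_{\alpha,1}=G_\alpha$ and $c_{\beta,1}=G_\beta$ at an $I$-point. The coefficients of $t^2\xi_{\tau,j}$ in the equations $[P,X]=0$ and $[P,AX]+[X,AP]=0$ give
\[
v_j-w_j=W_-,\qquad
\big(c_{\tau,j}-\gamma_\tau(x)\big)v_j+\big(c_{\tau,j}-\gamma_\tau(p)\big)w_j=(G_\alpha-G_\beta)W_+ .
\]
The solution is $v_j=\theta_j+W_-/2$ and $w_j=\theta_j-W_-/2$, where
\[
\theta_j=\frac{R}{c_{\tau,j}-G_\tau},\qquad
R=\tfrac12(G_\alpha-G_\beta)W_+-\tfrac14\big(\gamma_\tau(p)-\gamma_\tau(x)\big)W_- .
\]
The rational function $R$ of $(p,x)$ is non-zero, since its second term has a pole along $p_\tau=0$ and its first term does not. As $c_{\tau,1}$ and $c_{\tau,2}$ are free variables, both
\[
v_1w_2+v_2w_1=2\theta_1\theta_2-\tfrac12W_-^2\qquad\text{and}\qquad v_1w_2-v_2w_1=(\theta_2-\theta_1)W_-
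\]
are non-zero rational functions. Lemma~\ref{lem:choice} and~\eqref{eq:t4} now give $D(E_{\tau,1},E_{\tau,2})=0$. Hence $D=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Both conclusions of Lemma~\ref{lem:rel} are witnessed by finitely many points of $\mc R$, and these persist under perturbation. So both hold, with $Z_A^0$ in place of $\mc R$, for all $A$ in a non-empty Euclidean open subset of $\operatorname{End}(\mf g)$. The set of all $A$ with these two properties is constructible. It therefore contains a non-empty Zariski open set, and hence the generic real $A$.

For generic real $A$, the forms $\ip{P,DX}$ with $D\in T_A\otimes\CC$ vanish on $Z_A^0$ and form a space of dimension $2N$, by Lemma~\ref{lem:orbits}. So there are no other such forms, and the real ones are those with $D\in T_A$.
\end{proof}

\end{document}
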